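# A Short Proof of Consistency for Group Bridge Estimators in Approximate Factor Models: The Role of the Spectral Norm of the Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence rate and selection consistency of the group bridge estimator of Caner and Han. The proof uses Weyl's inequality and two comparisons of the objective function, and it cites no asymptotic theory for principal components. It requires strong factors, the original tuning conditions, and the bound $\|e\|_2=O_p(\sqrt N+\sqrt T)$ on the error matrix. This bound is missing from the original assumptions, and a counterexample shows that the original theorems are false as stated. For the unconstrained estimator, under the original assumptions, the bound is necessary and sufficient for the theorems to hold for every admissible tuning sequence.

Key words: bridge estimation, number of factors, selection consistency, spectral norm

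## 1 Introduction

An approximate factor model summarizes $N$ series observed over $T$ periods by a few latent variables, whose number $r$ must be inferred from the data. Caner and Han (2013, CH hereafter) estimate $r$ by regressing the data on $p\ge r$ principal components, with a bridge penalty on each column of loadings. Their Theorem 1 states that the mean squared error of the loadings is $O_p(1/\min(N,T))$. Their Theorem 2 states that exactly the first $r$ columns survive, with probability approaching one (w.p.a.1).

CH first prove consistency, then obtain the rate by peeling the parameter space into shells and expanding the penalty, and finally treat selection. They import three results from Bai (2003) and one from Bai and Ng (2002).

In this paper, we prove both theorems at once and import none of these results. Principal components are orthonormal, so the objective is the squared distance to the least squares loadings plus the penalty. Comparing the minimizer with its own truncation removes the redundant columns. Comparing it with the true loadings then gives the rate. The whole argument consists of Lemmas 1 and 2 and the first proof in Appendix B. It needs no preliminary consistency, peeling, convergence rate for the factors, or limit for the rotation matrix.

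Our statements differ from those of CH in one respect, because **their theorems are false under their printed assumptions**. We exhibit a one-factor model with bounded, uncorrelated errors in which both theorems fail for every admissible tuning sequence. CH take from Lemma 4 of Bai and Ng (2002) that the $(r+1)$th eigenvalue of $XX'/(NT)$ is $O_p(1/\min(N,T))$, and their assumptions do not imply this. Under those assumptions, this eigenvalue bound turns out to be equivalent to the familiar condition $\|e\|_2=O_p(\sqrt N+\sqrt T)$. We add that condition and drop CH's Assumptions 3–5. For the unconstrained estimator, we show that no weaker addition makes the theorems true for all admissible tuning sequences. We also prove the parts that hold with no addition.

The closest earlier simplification is due to Bai and Ng (2020, 2023), who treat unpenalized principal components by matrix norms. The second of these papers assumes the same spectral norm bound. Our Lemma 1 borrows their approximation of the rotation matrix by $(\hat F'F^0/T)^{-1}$, but bounds the loadings without first bounding the factors. Our Lemma 3(i) is essentially Lemma 1 of their 2020 paper. Bai and Ng (2017) relate a different penalty to singular value thresholding. Bridge thresholding in orthogonal designs appears in Knight and Fu (2000), and comparing objective values is the "basic inequality" of lasso theory (Bühlmann and van de Geer, 2011). We know of no proof of CH's theorems other than their own.

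We claim no priority for noticing a gap in Lemma 4 of Bai and Ng (2002). As we recall it, an unpublished erratum (Bai and Ng, 2006), which we could not consult, repairs the gap by either restricting the errors or increasing the penalty. Both remedies have analogues below. Our counterexample is a local factor, in the sense of Freyaldenhoven (2019), with random signs as loadings.

Section 2 gives the model and the two theorems. Section 3 examines the added assumption, and Section 4 concludes. The lemmas and theorems are proved in the appendix.

## 2 The Model

The $T\times N$ data matrix is

$$X=F^0\Lambda^{0\prime}+e, \tag{2.1}$$

where $F^0$ is $T\times r$ with rows $F_t^{0\prime}$, and $\Lambda^0$ is a nonrandom $N\times r$ matrix with rows $\lambda_i^{0\prime}$. The error of unit $i$ at time $t$ is $e_{it}$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Limits are taken along any sequence of sample sizes with $C_{NT}=\min(\sqrt N,\sqrt T)\to\infty$.

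Fix $p\ge r\ge1$ and $0<\alpha<1/2$. Let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $XX'/(NT)$. The columns of $\hat F^p$ are $\sqrt T$ times orthonormal eigenvectors for $v_1,\dots,v_p$. Given a tuning parameter $\gamma>0$, the group bridge estimator $\hat\Lambda$ is any global minimizer of

$$L(\Lambda)=\frac1{NT}\|X-\hat F^p\Lambda'\|^2+\kappa\sum_{j=1}^p\left(\frac{\|\Lambda^j\|^2}{N}\right)^{\alpha},\qquad \kappa=\frac{\gamma}{C_{NT}^2}, \tag{2.2}$$

where $\Lambda^j$ is the $j$th column of $\Lambda$. Superscripts such as $1{:}r$ select blocks of columns. Let $\hat r$ be the number of nonzero columns of $\hat\Lambda$.

The target is the same rotated loading matrix as in CH:

$$\Lambda^*=\big[\Lambda^0H^{-1\prime},\ 0_{N\times(p-r)}\big],\qquad H=\frac{\Lambda^{0\prime}\Lambda^0}{N}\,\frac{F^{0\prime}\hat F^{1:r}}{T}\,V^{-1},\qquad V=\operatorname{diag}(v_1,\dots,v_r).$$

Lemma 1 shows that the inverses exist w.p.a.1.

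The minimization may be unconstrained or, as in CH, over a compact set. We need only that $\Lambda^*$ is feasible w.p.a.1 and that setting the last $p-r$ columns to zero preserves feasibility. CH's proofs use both properties too.

### 2.1 Assumptions

Assumptions 1–6 are those of CH, whose compactness requirement was discussed above. Throughout, $M$ is a finite constant.

1. $E\|F_t^0\|^4<\infty$, and $F^{0\prime}F^0/T\to_p\Sigma_F$, a positive definite matrix.

2. $\|\lambda_i^0\|\le\bar\lambda<\infty$, and $\Lambda^{0\prime}\Lambda^0/N\to\Sigma_\Lambda$, a positive definite matrix.

3. For all $N$ and $T$:

   (i) $Ee_{it}=0$ and $E|e_{it}|^8<M$.

   (ii) The numbers $\iota_N(s,t)=N^{-1}\sum_iEe_{is}e_{it}$ satisfy $\iota_N(s,s)\le M$ and $T^{-1}\sum_{s,t}|\iota_N(s,t)|\le M$.

   (iii) $|Ee_{it}e_{jt}|\le|\tau_{ij}|$ for all $t$, where $N^{-1}\sum_{i,j}|\tau_{ij}|\le M$.

   (iv) $(NT)^{-1}\sum_{i,j,s,t}|Ee_{it}e_{js}|\le M$.

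   (v) $E|N^{-1/2}\sum_i(e_{is}e_{it}-Ee_{is}e_{it})|^4\le M$ for all $s,t$.

4. $N^{-1}\sum_iE\|T^{-1/2}\sum_tF_t^0e_{it}\|^2\le M$.

5. $\Sigma_\Lambda\Sigma_F$ has no repeated eigenvalue.

6. (i) $\gamma/C_{NT}\to0$. (ii) $\gamma/C_{NT}^{2\alpha}\to\infty$.

7. $\|e\|_2=O_p(\sqrt N+\sqrt T)$.

Assumption 7 is Assumption A1(ii)(d) of Bai and Ng (2023). It holds for a matrix $\xi$ of independent centered entries with uniformly bounded fourth moments (Latała, 2005). It therefore holds for $e=R_T\,\xi\,R_N$ whenever $\|R_T\|_2$ and $\|R_N\|_2$ are bounded, which allows correlation in both dimensions. These examples are not used in the proofs.

### 2.2 Theoretical Results

The following results have the same conclusions and numbering as in CH.

**Theorem 1:** *Under Assumptions 1, 2, 6 and 7,*

$$N^{-1}\|\hat\Lambda-\Lambda^*\|^2=O_p(C_{NT}^{-2}).$$

**Theorem 2:** *Under Assumptions 1, 2, 6 and 7,*

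*(i) $P(\hat\Lambda^{(r+1):p}=0)\to1$;*

*(ii) $P(\hat\Lambda^j=0)\to0$ for $j=1,\dots,r$.*

Counting the nonzero columns gives the number of factors.

**Corollary 1:** *Under Assumptions 1, 2, 6 and 7, $P(\hat r=r)\to1$.*

### 2.3 Computation

Put $\Theta=\Lambda/\sqrt N$ and $Z=X'\hat F^p/(T\sqrt N)$, with columns $\theta_j$ and $z_j$. The matrix $Z$ contains the rescaled least squares loadings, and $Z'Z=\operatorname{diag}(v_1,\dots,v_p)$. Since $\hat F^{p\prime}\hat F^p/T=I_p$, expanding the square in (2.2) gives

$$L(\Lambda)=\text{constant}+\|\Theta-Z\|^2+\kappa\sum_{j=1}^p\|\theta_j\|^{2\alpha}. \tag{2.3}$$

This identity is all that Theorems 1 and 2 need from this subsection.

In the unconstrained case, (2.3) also gives $\hat r$ without iteration. The columns can be chosen separately, and the best $\theta_j$ of length $x>0$ points along $z_j$. Its objective value exceeds that of $\theta_j=0$ by

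$$x\big(x+\kappa x^{2\alpha-1}-2\sqrt{v_j}\big).$$

The function $x+\kappa x^{2\alpha-1}$ is smallest where $x^{2-2\alpha}=(1-2\alpha)\kappa$. Its minimum is $2\sqrt{\bar v}$, where

$$\bar v=\left(\frac{1-\alpha}{1-2\alpha}\right)^2\big[(1-2\alpha)\kappa\big]^{1/(1-\alpha)}.$$

Hence

$$\hat\Lambda^j=0\ \text{ if } v_j<\bar v,\qquad \hat\Lambda^j\ne0\ \text{ if } v_j>\bar v. \tag{2.4}$$

## 3 The Role of Assumption 7

In this section, we first show that Assumptions 1–6 are insufficient. Let $r=1$ and $\lambda_i^0=1$. Let all the variables $F_t^0$, $a_i$, $b_t$ and $u_{it}$ be independent and uniform on $\{-1,1\}$, and set

$$e_{it}=\begin{cases}a_ib_t&\text{if $i$ is a perfect square,}\\ u_{it}&\text{otherwise.}\end{cases} \tag{3.1}$$

About $\sqrt N$ series share the shock $b_t$. They are too few to violate Assumption 3, but enough to produce a second nonzero column.

**Proposition 1:** *Model (3.1) satisfies Assumptions 1–5. Suppose that $p\ge2$, that $N\le T$, and that the minimization is unconstrained or over $[-K,K]^{N\times p}$ with $K\ge2$. Then, for every $\gamma$ satisfying Assumption 6, w.p.a.1,*

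$$\hat r\ge2\qquad\text{and}\qquad N^{-1}\|\hat\Lambda-\Lambda^*\|^2\ge\frac1{8C_{NT}}.$$

The next theorem describes what the original assumptions do imply.

**Theorem 3:** *Suppose that Assumptions 1–4 hold, that $p>r$, and that the minimization is unconstrained.*

*(i) Let $\gamma$ satisfy Assumption 6(i). Then $N^{-1}\|\hat\Lambda^{1:r}-\Lambda^0H^{-1\prime}\|^2=O_p(C_{NT}^{-2})$, and the conclusion of Theorem 2(ii) holds. The remaining conclusions of Theorems 1 and 2 hold if $P(v_{r+1}<\bar v)\to1$. That of Theorem 2(i) holds only if $P(v_{r+1}\le\bar v)\to1$.*

*(ii) The conclusion of Theorem 1 holds for every $\gamma$ satisfying Assumption 6 if and only if Assumption 7 holds. The same is true of Theorem 2(i).*

*(iii) If $\gamma/C_{NT}^{1+\alpha}\to\infty$ and $\gamma/C_{NT}^2\to0$, then $P(\hat r=r)\to1$.*

By part (ii), Assumption 7 excludes no model in which CH's claims about the unconstrained estimator are true. Part (iii) recovers selection consistency without Assumption 7, using a heavier penalty than Assumption 6 allows.

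## 4 Conclusions

With strong factors, CH's tuning conditions and a spectral norm bound on the errors, two comparisons of the objective function give both the rate and the selection consistency of the group bridge estimator. The spectral norm bound cannot be omitted. Without parameter constraints, the estimator of $r$ is an explicit eigenvalue threshold rule.

## Appendix

Section A proves four lemmas, and Section B proves the results in the text. Theorems 1 and 2 use only Lemmas 1 and 2. Besides elementary matrix algebra, we use Weyl's inequality, $|\sigma_j(P+Q)-\sigma_j(P)|\le\|Q\|_2$ (Horn and Johnson, 2013, Section 7.3).

Write $C=C_{NT}$ and

$$A=\frac{F^0}{\sqrt T},\quad B=\frac{\Lambda^0}{\sqrt N},\quad W=\frac e{\sqrt{NT}},\quad Y=AB'+W,\quad U=\frac{\hat F^{1:r}}{\sqrt T},\quad w=\|W\|_2.$$

Assumption 7 says that $w=O_p(C^{-1})$. Let $\hat\Theta=\hat\Lambda/\sqrt N$ and $\Theta^*=\Lambda^*/\sqrt N$. On these matrices and on $Z$, subscripts 1 and 2 denote the first $r$ and the last $p-r$ columns. Then

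$$\sigma_j(Y)=\sqrt{v_j},\qquad U'U=I_r,\qquad Z_1=Y'U,\qquad Z_1'Z_1=V,\qquad H=B'BA'UV^{-1}.$$

## A Proofs of Lemmas

Lemma 1 controls the least squares loadings, and Lemma 2 controls the effect of the penalty. Lemmas 3 and 4 are needed only for Section 3.

**Lemma 1:** *Suppose that Assumptions 1 and 2 hold and $w=o_p(1)$. There is a constant $c>0$ such that, w.p.a.1,*

*(i) $c\le v_j\le1/c$ for $j\le r$, and $v_j\le w^2$ for $j>r$;*

*(ii) $H$ is invertible, $\|Z_1-\Theta_1^*\|\le\|W'U\|/c$, and $\|\theta_j^*\|\ge c$ for $j\le r$.*

**Proof:** (i) Weyl's inequality gives $|\sqrt{v_j}-\sigma_j(AB')|\le w$. For $j>r$, we have $\sigma_j(AB')=0$. For $j\le r$, it lies between $\sigma_r(A)\sigma_r(B)$ and $\sigma_1(A)\sigma_1(B)$, and both have finite positive probability limits.

(ii) Put $\delta=\|W'U\|\le\sqrt r\,w=o_p(1)$. Let $O(\delta)$ denote a matrix whose norm is at most a constant times $\delta$, w.p.a.1. The matrix $G=BA'U$ equals $Z_1-W'U$. By part (i), $G'G=V+O(\delta)$, and so

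$$U'AH=G'GV^{-1}=I_r+O(\delta).$$

Thus $H$ is invertible w.p.a.1, and $H^{-1}=(I_r+O(\delta))U'A$. It follows that

$$\Theta_1^*=BH^{-1\prime}=G(I_r+O(\delta))=Z_1+O(\delta).$$

In particular, $\|\theta_j^*\|=\sqrt{v_j}+o_p(1)$ for $j\le r$. Decreasing $c$ if necessary completes the proof. ■

**Lemma 2:** *(i) If $\kappa>(2\|Z_2\|)^{2-2\alpha}$, then $\hat\Theta_2=0$.*

*(ii) If $(\Theta_1^*,\hat\Theta_2)$ is feasible and $\Theta_1^*$ has no zero column, then*

$$\|\hat\Theta_1-\Theta_1^*\|\le2\|Z_1-\Theta_1^*\|+\kappa\sum_{j\le r}\|\theta_j^*\|^{2\alpha-1}.$$

**Proof:** No feasible $\Theta$ gives (2.3) a smaller value than $\hat\Theta$ does. Expanding the square around $\Theta$ gives

$$\|\hat\Theta-\Theta\|^2\le2\operatorname{tr}\big[(\hat\Theta-\Theta)'(Z-\Theta)\big]+\kappa\sum_{j=1}^p\big(\|\theta_j\|^{2\alpha}-\|\hat\theta_j\|^{2\alpha}\big). \tag{A.1}$$

(i) Take $\Theta=(\hat\Theta_1,0)$ and put $d=\|\hat\Theta_2\|$. Since $\sum_{j>r}\|\hat\theta_j\|^{2\alpha}\ge d^{2\alpha}$, the Cauchy–Schwarz inequality yields

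$$d^2+\kappa d^{2\alpha}\le2d\|Z_2\|.$$

If $d>0$, this gives $d\le2\|Z_2\|$, and then $\kappa\le2\|Z_2\|d^{1-2\alpha}\le(2\|Z_2\|)^{2-2\alpha}$, contrary to the hypothesis.

(ii) Take $\Theta=(\Theta_1^*,\hat\Theta_2)$ and put $d=\|\hat\Theta_1-\Theta_1^*\|$. For $x>0$ and $y\ge0$,

$$x^{2\alpha}-y^{2\alpha}\le x^{2\alpha-1}|x-y|.$$

Indeed, the left side is nonpositive if $y\ge x$, and $(y/x)^{2\alpha}\ge y/x$ otherwise. Therefore (A.1) gives

$$d^2\le2d\|Z_1-\Theta_1^*\|+\kappa d\sum_{j\le r}\|\theta_j^*\|^{2\alpha-1},$$

which proves the claim. ■

**Lemma 3:** *Under Assumptions 1–4,*

*(i) $w^2=O_p(C^{-1})$;*

*(ii) $\|W'U\|=O_p(C^{-1})$;*

*(iii) $\sqrt{v_{r+1}}=w+O_p(C^{-1})$. In particular, Assumption 7 is equivalent to $v_{r+1}=O_p(C^{-2})$.*

**Proof:** (i) The Cauchy–Schwarz inequality gives $|\iota_N(s,t)|\le M$. By Assumptions 3(ii) and 3(v),

$$Ew^4\le E\|WW'\|^2\le\frac1{T^2}\sum_{s,t}\left[\iota_N(s,t)^2+\frac{\sqrt M}N\right]\le\frac{M^2}T+\frac{\sqrt M}N.$$

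Markov's inequality proves (i). In particular, Lemma 1 applies.

(ii) Assumptions 4 and 3(iii) give, respectively,

$$E\|W'A\|^2\le M/T,\qquad E\|WB\|^2\le M\bar\lambda^2/N. \tag{A.2}$$

The eigenvector equation is $UV=YY'U=YZ_1$, so

$$W'U=(W'AB'+W'W)Z_1V^{-1}.$$

This is $O_p(C^{-1})$ by (A.2), part (i) and Lemma 1(i).

(iii) Let $P_A$ and $P_B$ be the orthogonal projections onto the column spaces of $A$ and $B$. Put $W_0=(I-P_A)W(I-P_B)$. By (A.2),

$$\|W-W_0\|_2\le\frac{\|W'A\|}{\sigma_r(A)}+\frac{\|WB\|}{\sigma_r(B)}=O_p(C^{-1}).$$

The matrices $AB'$ and $W_0$ have orthogonal column spaces and orthogonal row spaces. The nonzero singular values of their sum are therefore those of $AB'$ together with those of $W_0$. Since $\|W_0\|_2\le w<\sigma_r(AB')$ w.p.a.1, we have $\sigma_{r+1}(AB'+W_0)=\|W_0\|_2$ w.p.a.1. On that event, Weyl's inequality gives $|\sqrt{v_{r+1}}-w|\le2\|W-W_0\|_2$. ■

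**Lemma 4:** *Suppose that replacing $\hat\theta_j$ by $z_j$ preserves feasibility and that $4\kappa\le v_j^{1-\alpha}$. Then $\|\hat\theta_j\|^2\ge v_j/4$.*

**Proof:** The replacement cannot decrease (2.3), so $\|\hat\theta_j-z_j\|^2\le\kappa v_j^\alpha\le v_j/4$. Since $\|z_j\|=\sqrt{v_j}$, the triangle inequality gives the claim. ■

## B Proofs of Theorems

**Proof of Theorems 1 and 2:** Assumption 7 gives $w=O_p(C^{-1})$, so Lemma 1 applies. By its first part, $\|Z_2\|^2=\sum_{j=r+1}^pv_j=O_p(C^{-2})$. By Assumption 6(ii),

$$\frac{(2\|Z_2\|)^{2-2\alpha}}{\kappa}=O_p\left(\frac{C^{2\alpha}}\gamma\right)=o_p(1).$$

Lemma 2(i) now shows that $\hat\Theta_2=0$ w.p.a.1, which is Theorem 2(i).

Consequently, w.p.a.1, $(\Theta_1^*,\hat\Theta_2)$ equals $\Theta^*$ and is feasible. Lemmas 2(ii) and 1(ii) give, w.p.a.1,

$$\|\hat\Theta-\Theta^*\|\le2\sqrt r\,w/c+rc^{2\alpha-1}\kappa.$$

The right side is $O_p(C^{-1})$, because $\kappa=o(C^{-1})$ by Assumption 6(i). This is Theorem 1.

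Finally, for $j\le r$ we have $\|\hat\theta_j\|\ge c-\|\hat\Theta-\Theta^*\|>0$ w.p.a.1. This is Theorem 2(ii), and Corollary 1 follows. ■

**Proof of Proposition 1:** Assumptions 1, 2, 3(i) and 5 are immediate. In model (3.1), $Ee_{it}e_{js}$ is one if $(i,t)=(j,s)$ and zero otherwise, which gives Assumptions 3(ii)–(iv). Since the factor is independent of the errors, the expression in Assumption 4 equals one.

Let $S$ be the set of perfect squares in $\{1,\dots,N\}$, and let $m=|S|=\lfloor\sqrt N\rfloor$. The variable in Assumption 3(v) is zero if $s=t$. Otherwise it equals

$$\frac m{\sqrt N}\,b_sb_t+\frac1{\sqrt N}\sum_{i\notin S}u_{is}u_{it}.$$

The first term is bounded by one, and the second has fourth moment at most three. Thus Assumption 3(v) holds.

The columns of $X$ indexed by $S$ form the matrix $(F^0,b)(\mathbf 1_m,a_S)'$. By the law of large numbers, the Gram matrices of $(F^0,b)/\sqrt T$ and $(\mathbf 1_m,a_S)/\sqrt m$ both converge in probability to $I_2$. Deleting columns cannot increase a singular value, so

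$$v_2\ge\frac{\sigma_2(F^0,b)^2\,\sigma_2(\mathbf 1_m,a_S)^2}{NT}=\frac mN\,(1+o_p(1)).$$

Since $C=\sqrt N$, we have $v_1\ge v_2\ge1/(2C)$ w.p.a.1. Assumption 6(i) gives $\kappa=o(C^{-1})$, so $4\kappa\le v_2^{1-\alpha}$ w.p.a.1.

Because $|X_{it}|\le2$, the Cauchy–Schwarz inequality places every entry of $X'\hat F^p/T$ in $[-2,2]$. Lemma 4 therefore applies for either parameter space. It gives $\|\hat\theta_j\|^2\ge1/(8C)$ for $j=1,2$, w.p.a.1. Since $\theta_2^*=0$, both claims follow. ■

**Proof of Theorem 3:** Lemma 1 applies throughout, by Lemma 3(i).

Part (i): Every matrix is feasible, so Lemmas 2(ii), 1(ii) and 3(ii) give

$$\|\hat\Theta_1-\Theta_1^*\|=O_p(C^{-1}+\kappa)=O_p(C^{-1}).$$

Since $\|\theta_j^*\|\ge c$ w.p.a.1 for $j\le r$, the first $r$ columns of $\hat\Theta$ are nonzero w.p.a.1. The remaining claims follow from (2.4).

Part (ii): Theorems 1 and 2 give sufficiency. Suppose that Assumption 7 fails. By Lemma 3(iii), $C^2v_{r+1}$ is not bounded in probability. Hence there are $\eta>0$ and a subsequence of sample sizes whose $k$th member satisfies $P(C^2v_{r+1}>k)\ge\eta$.

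Set $h=\min(k,\log C)$ at the $k$th member, and $h=\log C$ off the subsequence. Then $h\to\infty$ and $h\le\log C$, so

$$\gamma=C^{2\alpha}h^{1-\alpha}/4$$

satisfies Assumption 6. For this choice, $4\kappa=(h/C^2)^{1-\alpha}$. At the $k$th member, Lemma 4 gives $C^2\|\hat\theta_{r+1}\|^2>k/4$ with probability at least $\eta$. Since $\theta_{r+1}^*=0$, the conclusions of Theorems 1 and 2(i) both fail.

Part (iii): The conditions on $\gamma$ say that $C\bar v\to\infty$ and $\bar v\to0$. By Lemmas 1(i) and 3(i), $v_{r+1}\le w^2<\bar v<v_r$ w.p.a.1. The result follows from (2.4). ■
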